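\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\DeclareMathOperator{\dist}{dist}

\title{Similarity Search and Ternary Locality Sensitive Hashing:\\ A Short Proof using Gaussian Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding a stored point close to a query is a basic step in data mining, and an expensive one in high dimensions. Shinde, Goel, Gupta and Dutta (SIGMOD 2010) reduced its approximate Euclidean version to one lookup in a Ternary Content Addressable Memory (TCAM). Their main theorem bounds the probability that two points match under a Ternary Locality Sensitive Hashing (TLSH) family, whose values are $0$, $1$ and a wildcard $*$.

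We give a short, self-contained proof of that theorem, with the same hash family, constants and range of parameters. It needs no estimates of the error function, and the only integral it evaluates is $\int ve^{-v}\,dv$. By splitting the projection into two independent Gaussians, we treat all far pairs with one pointwise inequality. This also closes a gap in the original argument, which relies on a bound that fails at large distances.
\end{abstract}

\section{Introduction}

Retrieval, clustering and classification all require searching a large database for objects that resemble a query. When the objects are points in a Euclidean space of high dimension, one usually accepts an approximate answer and uses locality sensitive hashing (LSH) \cite{IM98,DIIM04}. The resulting query time is a fractional power of the number $n$ of points.

Shinde, Goel, Gupta and Dutta \cite{SGGD10} proposed to use a TCAM instead. This device stores words over $\{0,1,*\}$ and compares a query with all of them in parallel, letting $*$ match anything. Their hash function cuts space into parallel slabs, with random direction and offset, and labels the slabs $0,*,1,*$ cyclically. Two points can then disagree only if a whole wildcard slab lies between them. For wide slabs this is a Gaussian tail event, and it is much rarer for near pairs than for far pairs. The main theorem of \cite{SGGD10}, Theorem~1 both there and here, makes this precise.

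The original argument introduces an auxiliary function $\phi$ built from the Gaussian tail. It bounds the mismatch probability by $\phi(y)$ and $\phi(y)-\phi(2y)$, estimates $\phi$ on both sides by a quoted expansion of the error function, and then estimates the difference. We dispense with all of these steps. Once the mismatch probability is written as a Gaussian average, two observations suffice.
\begin{enumerate}
\item The projected difference of any far pair is distributed as that of a pair at the threshold distance, plus an independent shift. The labels are periodic, so whatever the shift, some interval on which mismatches occur is at least as close as it was before.
\item The exponent of the Gaussian density can be replaced by a linear function, using $u+u^2/2\ge u$ for near pairs and $u+u^2/2\le 3u/2$ on $[0,1]$ for far pairs.
\end{enumerate}
The first observation also covers very distant pairs, for which the argument of \cite{SGGD10} is not valid. We explain this at the end of Section~\ref{da}.

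\subsection{Organization}
Section~\ref{prelim} fixes the terminology. Section~\ref{da} contains the hash family, the theorem and its entire proof. Section~\ref{app} recalls how the theorem leads to a search algorithm with one lookup. Earlier work is discussed in Section~\ref{rel}, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

The following notions are those of \cite{SGGD10}.

\begin{definition}[Matching]
Two symbols of $\{0,1,*\}$ \emph{mismatch} if one is $0$ and the other is $1$. Otherwise they \emph{match}. Two words of equal length match if they match in every position.
\end{definition}

\begin{definition}[The $(1,c)$-Near Neighbor problem, or $(1,c)$-NN]
The task is to preprocess an $n$-point set $S\subset\R^d$ for queries $\mathbf q\in\R^d$. If $S$ has a point within distance $1$ of $\mathbf q$, the answer must be ``Yes'' together with a point of $S$ within distance $c$. If $S$ has no point within distance $c$, the answer must be ``No''.
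\end{definition}

\begin{definition}[TLSH family]
A distribution on functions $g:\R^d\to\{0,1,*\}$ is an \emph{$(l,u,p_l,p_u)$-TLSH family} if $g(\mathbf s)$ and $g(\mathbf q)$ match with probability at least $p_l$ whenever $\norm{\mathbf s-\mathbf q}\le l$, and with probability at most $p_u$ whenever $\norm{\mathbf s-\mathbf q}\ge u$.
\end{definition}

Throughout, $Z$ is a standard normal variable and $t_+=\max(t,0)$. Apart from its density, all we use about the normal distribution is that a sum of independent centered normal variables is centered normal, with the variances adding.

\section{Design and Analysis of the TLSH family}\label{da}

Fix $\delta>0$. A function $g$ from the family $\mathcal G_\delta$ of \cite{SGGD10} is specified by a vector $\mathbf a\in\R^d$ with independent standard normal coordinates and an independent offset $b$, uniform on $(0,2\delta)$:
\[
g(\mathbf s)=0,\ *,\ 1,\ *\qquad\text{according as}\qquad
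\Bigl\lfloor\frac{\mathbf a\cdot\mathbf s+b}{\delta}\Bigr\rfloor\equiv 0,\ 1,\ 2,\ 3 \pmod 4 .
\]

\begin{theorem}[Shinde, Goel, Gupta and Dutta]\label{main}
Let $c>0$ and $\delta\ge 2c$. Then $\mathcal G_\delta$ is a $(1,c,p_1(\delta),p_2(\delta/c))$-TLSH family, where
\[
p_1(z)=1-r(z),\qquad p_2(z)=1-\frac{r(z)}5,\qquad r(z)=\frac{e^{-z^2/2}}{z^3\sqrt{2\pi}} .
\]
\end{theorem}

The theorem is useful because the ratio of the two mismatch bounds,
\begin{equation}\label{ratio}
\frac{1-p_1(\delta)}{1-p_2(\delta/c)}=\frac5{c^3}\,e^{-(c^2-1)\delta^2/(2c^2)},
\end{equation}
tends to $0$ as $\delta$ grows, for every fixed $c>1$.

To prepare for the proof, fix points $\mathbf s,\mathbf q$ at distance $x$, and let $P$ be the probability that $g(\mathbf s)$ and $g(\mathbf q)$ mismatch. Put
\[
h(t)=\bigl(\dist(t,4\Z)-1\bigr)_+ .
\]
This function is even and $4$-periodic, it satisfies $0\le h(t)\le(|t|-1)_+$, and it equals $t-1$ on $[1,2]$.

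\begin{lemma}\label{arc}
$P=\frac12\E h(xZ/\delta)$.
\end{lemma}

\begin{proof}
Adding $2\delta$ to $b$ exchanges the labels $0$ and $1$. So we may take $b$ uniform on $(0,4\delta)$ without changing $P$, and then $P=2\Pr[g(\mathbf q)=0,\ g(\mathbf s)=1]$.

Condition on $\mathbf a$ and let $t=\mathbf a\cdot(\mathbf s-\mathbf q)/\delta$. The point $(\mathbf a\cdot\mathbf q+b)/\delta$ is uniform on the circle $\R/4\Z$, and the event above says that it lies in both $[0,1)$ and $[2-t,3-t)$. The centers of these unit arcs are at distance $2-\dist(t,4\Z)$, so their overlap has length $h(t)$ and probability $h(t)/4$. Finally, $t$ is distributed as $xZ/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $z>0$ let $f_z(t)=ze^{-z^2t^2/2}/\sqrt{2\pi}$ be the density of $Z/z$. Expanding the square gives
\begin{equation}\label{dens}
f_z(1+u)=r(z)\,z^4\,e^{-z^2(u+u^2/2)} .
\end{equation}

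\emph{Near pairs.} If $x\le1$, then $h(xZ/\delta)\le(|Z|/\delta-1)_+$. By Lemma~\ref{arc}, the symmetry of $Z$ and \eqref{dens},
\[
P\le\int_0^\infty u\,f_\delta(1+u)\,du\le r(\delta)\,\delta^4\int_0^\infty ue^{-\delta^2u}\,du=r(\delta).
\]

\emph{Far pairs.} Let $x\ge c$ and $z=\delta/c\ge2$. Then $xZ/\delta$ is distributed as $M+Z/z$, where $M$ is centered normal with variance $(x^2-c^2)/\delta^2\ge0$ and is independent of $Z$. Conditioning on $M$ in Lemma~\ref{arc}, it suffices to show that $\frac12\E h(m+Z/z)\ge r(z)/5$ for every real $m$.

The left side is even and $4$-periodic in $m$, so assume $0\le m\le2$. For $t\in[1,2]$ we then have $|t-m|\le t$, and hence $f_z(t-m)\ge f_z(t)$. Therefore
\[
\frac12\E h(m+Z/z)\ \ge\ \frac12\int_1^2(t-1)f_z(t-m)\,dt\ \ge\ \frac12\int_0^1u\,f_z(1+u)\,du .
\]
Use $u+u^2/2\le3u/2$ in \eqref{dens} and substitute $v=3z^2u/2$. The right side is then at least
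\[
\frac29\,r(z)\int_0^{3z^2/2}ve^{-v}\,dv\ \ge\ \frac29\,(1-7e^{-6})\,r(z)\ >\ \frac{r(z)}5,
\]
because $3z^2/2\ge6$ and $e^6>70$.
\end{proof}

\paragraph{A note on large distances.}
Let $\bar F(y)=\Pr[Z>y]$ and $\phi(y)=e^{-y^2/2}/(y\sqrt{2\pi})-\bar F(y)$. Lemma~2 of \cite{SGGD10} asserts that $P\ge\phi(y)-\phi(2y)$ with $y=\delta/x$, and it is applied there to every $x\ge c$. This cannot hold in general. As $y\to0$ the right side is asymptotic to $1/(2y\sqrt{2\pi})$, and at $x=10\delta$ it is already about $1.97$.

The expression is meant to be the contribution to $P$ of the event $\delta\le|\mathbf a\cdot(\mathbf s-\mathbf q)|\le2\delta$. That contribution is in fact $\phi(y)-2\phi(2y)-\bar F(2y)$. It tends to $0$ as $x\to\infty$, since the probability of the event does. So correcting the integral is not enough to cover all $x\ge c$. Our proof also integrates over a single interval, but chooses it after $M$ is known.

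\section{Approximate Similarity Search}\label{app}

For completeness we include the passage from Theorem~\ref{main} to the $(1,c)$-NN problem. The algorithm and the union bounds are from \cite[Section~4.1]{SGGD10}.

\medskip\noindent\textbf{Algorithm A}
\begin{itemize}
\item \textbf{Pre-processing.} Draw $g_1,\dots,g_w$ independently from $\mathcal G_\delta$. Store the word $g_1(\mathbf s)\cdots g_w(\mathbf s)$ in the TCAM for each $\mathbf s\in S$.
\item \textbf{Query.} Look up $g_1(\mathbf q)\cdots g_w(\mathbf q)$. The TCAM returns a matching entry if there is one. If the corresponding point is within distance $c$ of $\mathbf q$, answer ``Yes'' with that point. In all other cases answer ``No''.
\end{itemize}

\begin{corollary}
Let $c>1$ and $0<\epsilon<1$, and put $\lambda=\ln(2n/\epsilon)$ and $L=12\lambda/\epsilon$. For suitable $\delta$ and $w$, Algorithm~A answers each fixed $(1,c)$-NN query with error probability at most $\epsilon$, and
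\[
w=O\Bigl(\lambda+\lambda\,L^{1/(c^2-1)}\Bigl(\frac{\ln L}{c^2-1}\Bigr)^{3/2}\Bigr)
\]
with an absolute implied constant.
\end{corollary}

For fixed $c$ and $\epsilon$ this is the width $O\bigl((\log n)^{c^2/(c^2-1)}(\log\log n)^{3/2}\bigr)$ of \cite{SGGD10}.

\begin{proof}
Take $z=\max\{2,\sqrt{2\ln L/(c^2-1)}\}$, $\delta=cz$ and $w=\lceil5\lambda/r(z)\rceil$. Since $r(z)<\ln2<\lambda$, we have $w\le6\lambda/r(z)$, which gives the stated width. By Theorem~\ref{main}, the probability that the word of some point at distance more than $c$ matches the query is at most $ne^{-wr(z)/5}\le\epsilon/2$. If $S$ has points within distance $1$ of $\mathbf q$, fix one. By Theorem~\ref{main} and \eqref{ratio}, its word fails to match with probability at most
\[
w\,r(cz)\le6\lambda\,e^{-(c^2-1)z^2/2}\le6\lambda/L=\epsilon/2 .
\]
If neither event occurs, the answer is correct.
\end{proof}

\section{Related work}\label{rel}

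Indyk and Motwani \cite{IM98} introduced LSH. Datar, Immorlica, Indyk and Mirrokni \cite{DIIM04} hashed Euclidean points by quantizing a randomly shifted Gaussian projection, and computed collision probabilities by averaging over the offset first. The wildcard slabs and Theorem~\ref{main} are due to Shinde et al.\ \cite{SGGD10}. The periodic function in our Lemma~\ref{arc} also appears, in piecewise form, at the start of their proof. Bremler-Barr, Harchol, Hay and Hel-Or \cite{BHHH15} later gave another TCAM method for nearest neighbor search. We know of no earlier argument for Theorem~\ref{main} other than the one in \cite{SGGD10}.

The closest related calculation is that of Boufounos \cite[Lemma~3.1]{B10}, for slabs labeled $0,1,0,1,\dots$ without wildcards. He expands the collision probability in a Fourier series with positive coefficients, from which monotonicity in the distance can be read off. With wildcards the coefficients have both signs, so this does not carry over directly. Our proof does not need $P$ to be monotone in $x$.

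The tools we use are classical. Writing a Gaussian as a narrower Gaussian plus an independent shift is the device behind Anderson's comparison of Gaussian measures \cite{A55}, although we do not use his inequality. Dropping the term $u^2/2$ from the exponent is the textbook way to bound a Gaussian tail. Our contribution is the lower bound that holds uniformly in the shift $m$, and the short proof that results from it.

\section{Conclusion}\label{concl}

The main theorem of \cite{SGGD10} holds exactly as stated, at all distances. It follows from the overlap of two arcs on a circle, the inequality $|t-m|\le t$, and two linear bounds on the exponent of the Gaussian density.

\begin{thebibliography}{9}

\bibitem{A55}
T.~W. Anderson.
\newblock The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.
\newblock {\em Proceedings of the American Mathematical Society}, 6:170--176, 1955.

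\bibitem{B10}
P.~T. Boufounos.
\newblock Universal rate-efficient scalar quantization.
\newblock arXiv:1009.3145, 2010.

\bibitem{BHHH15}
A.~Bremler-Barr, Y.~Harchol, D.~Hay, and Y.~Hel-Or.
\newblock Ultra-fast similarity search using ternary content addressable memory.
\newblock In {\em Proceedings of the International Workshop on Data Management on New Hardware (DaMoN)}, 2015.

\bibitem{DIIM04}
M.~Datar, N.~Immorlica, P.~Indyk, and V.~Mirrokni.
\newblock Locality-sensitive hashing scheme based on $p$-stable distributions.
\newblock In {\em Proceedings of the 20th Annual Symposium on Computational Geometry}, 2004.

\bibitem{IM98}
P.~Indyk and R.~Motwani.
\newblock Approximate nearest neighbors: Towards removing the curse of dimensionality.
\newblock In {\em Proceedings of the 30th Annual ACM Symposium on Theory of Computing}, 1998.

\bibitem{SGGD10}
R.~Shinde, A.~Goel, P.~Gupta, and D.~Dutta.
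\newblock Similarity search and locality sensitive hashing using ternary content addressable memories.
\newblock In {\em Proceedings of the ACM SIGMOD International Conference on Management of Data}, pages 375--386, 2010. arXiv:1006.3514.

\end{thebibliography}
\end{document}
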